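# A square-root law for sustainable cooperation in hybrid linear-quadratic pollution-control games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many players can maintain full cooperation against free riding in a pollution-control differential game with seasonal regime shifts and $d$ pollution stocks. The game is linear-quadratic, emissions are unconstrained, damages are proportional across players, and transfers are allowed. A player who withdraws faces the remaining coalition in the affine feedback equilibrium, taken as a limit of finite horizons. Over all such environments, the largest number of identical players that can sustain cooperation lies between $\sqrt d/10$ and $3+\sqrt{2d+4}$. With open-loop strategies it is three for every $d$. For heterogeneous players, none of whom is dominant, the least number of stocks needed is determined up to an absolute factor. The sustaining environments have fast self-purification in one season and a damage that is convex but not monotone. For a suitable starting date, the resulting agreements are strongly time-consistent.

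## 1. Introduction

An environmental agreement survives only if no signatory prefers to leave it. In the standard static models with identical countries, this limits agreements to two, three or four members (Carraro and Siniscalco, 1993; Barrett, 1994; Diamantoudi and Sartzetakis, 2006). For a differential game with one stock, Rubio and Casino (2005) found numerically that only bilateral agreements are stable, under both open-loop and feedback strategies.

Larger agreements have been obtained from strong asymmetry (Pavlova and de Zeeuw, 2013; Finus and McGinty, 2019), non-quadratic abatement costs (Karp and Simon, 2013), sanctions (Breton et al., 2010), and contracts of endogenous length (Battaglini and Harstad, 2016). Grabisch et al. (2026) review this literature.

Su and Parilina (2023) studied stable cooperation among three heterogeneous players. Wu, Tur and Ye (2025) added seasonal regime shifts and introduced the *sustainably-cooperative optimality principle*, which gives each player at least the free-riding payoff in every subgame. Their analysis covers three players, one stock and linear damage, and they leave the case of $n$ heterogeneous players for future work.

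We study their principle for $n$ players, $d$ stocks and convex quadratic damage. Three questions guide the analysis:

1. Is there a limit on cooperation that holds for every seasonal pattern?
2. Can the environment alone make a large agreement stable?
3. Can such an agreement be strongly time-consistent?

Let $s_i$ and $\kappa_i$ be player $i$'s shares of total damage and total abatement capacity. The contributions are as follows:

1. If $s_i+\kappa_i\le 2/5$ for every player who suffers damage, the least number of stocks with which some environment sustains cooperation is of order $1/\max_i s_i\kappa_i$. For identical players, the largest sustainable grand coalition has size of order $\sqrt d$ (Theorems 1 and 3).
2. Any population in which at least three players suffer damage sustains cooperation in a suitable seasonal environment. The cooperative emissions and joint payoff there are those of the linear model (Theorem 2).
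3. Both feedback and seasons matter. With open-loop strategies, at most three identical players cooperate. With a common self-purification rate and a constant deposition pattern, at most four do (Proposition 3 and Remark 2).
4. The principle is strongly time-consistent in the constructed environments, from a suitable date. The same holds in the linear model whenever the principle is non-empty, which corrects a conclusion of Wu et al. (Proposition 4).

These results assume proportional damages and unconstrained emissions. The feedback results use affine equilibria selected as limits of finite horizons. Theorem 2 is an existence result, and its environments have extreme coefficients (Remark 1).

The proofs use two known ideas. The first is the frequency-domain description of optimal and Nash feedback (Kalman, 1964; Huang et al., 2022). The second is the bound on a system's norm by its Hankel singular values (Glover, 1984). For scalar games, Başar and Zhu (2011) bound the gap between feedback and open-loop costs. Here the effect of feedback is shown to depend on the state dimension.

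Section 2 states the model, and Section 3 derives the strategies. Section 4 studies the dynamics after a withdrawal. Section 5 proves the main theorems, Section 6 evaluates the bounds, and Section 7 concludes.

## 2. The model

Let $N=\{1,\dots,n\}$, $n\ge2$. The vector of stocks $z\in\mathbb R^d$ evolves according to

$$\dot z=g(t)\sum_{i\in N}\xi_iv_i-\Delta(t)z,\qquad z(0)=z_0. \tag{1}$$

Here $v_i$ is the emission rate of player $i$ and $\xi_i>0$. The vector $g(t)$ describes where emissions are deposited, and the matrix $\Delta(t)$ describes self-purification and transport. Player $i$ maximizes

$$K_i=\int_0^\infty e^{-\rho t}\big[a_iv_i(b_i-v_i/2)-q_iD(t,z)\big]dt, \tag{2}$$

where $\rho,a_i,b_i>0$, $q_i\ge0$, and

$$D(t,z)=\tfrac12z^\top Q(t)z+\ell(t)^\top z+\ell_0(t),\qquad Q(t)\succeq0 .$$

A player is *farsighted* if $q_i>0$ and *myopic* if $q_i=0$. At least one player is farsighted. As is customary in linear-quadratic games, $v_i$ ranges over $\mathbb R$.

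An *environment with $d$ stocks* is a tuple $(g,\Delta,D,z_0)$ with bounded, piecewise continuous, $T$-periodic coefficients. The *linear model* of Wu et al. (2025), when its control bounds do not bind, is the case $d=1$, $g=1$, $D=z$, $\Delta=\delta(t)$, where

$$\delta(t)=\begin{cases}\delta_1>0,& t \bmod T\in[0,\tau T),\\ \delta_2>0,& t\bmod T\in[\tau T,T),\end{cases}\qquad 0<\tau<1. \tag{3}$$

Put $q=\sum_iq_i$ and $k=\sum_i\xi_i^2/a_i$, and define

$$s_i=\frac{q_i}{q},\qquad \kappa_i=\frac{\xi_i^2}{a_ik},\qquad \alpha_i=s_i\kappa_i,\qquad \beta_i=(1-s_i)(1-\kappa_i).$$

Then $\alpha_i+\beta_i\le1$ and $\beta_i-\alpha_i=1-s_i-\kappa_i$.

## 3. Players' strategies under different coalition structures

First truncate (2) at a horizon $H$. Introduce the discounted abatements $u_i=e^{-\rho t/2}\xi_i(b_i-v_i)/\sqrt k$ and their sum $u$. Equation (1) becomes

$$\dot z=Az+Bu+g\sum_i\xi_ib_i,\qquad A=-\Delta,\quad B=-\sqrt k\,e^{\rho t/2}g .$$

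Write $\mathcal D=qe^{-\rho t}D$, $\mathcal Q=qe^{-\rho t}Q$ and $G=BB^\top$. Up to a constant, player $i$ minimizes $\int[s_i\mathcal D+u_i^2/(2\kappa_i)]dt$.

A coalition $C$ divides its abatement $u_C$ in proportion to the $\kappa_i$. Its cost is therefore $\sum_{i\in C}s_i$ times

$$\int_t^H\Big[\mathcal D+\frac{u_C^2}{2\sigma}\Big]dt',\qquad \sigma=\sum_{i\in C}s_i\cdot\sum_{i\in C}\kappa_i. \tag{4}$$

A coalition with $\sigma=0$ does not abate.

### 3.1. Cooperative scenario: $\{N\}$

Here $\sigma=1$ and (4) is a strictly convex control problem. Denote its value by $U(t,z)$ and its optimal control by $u^*$.

### 3.2. Partial-cooperative scenario: $\pi_i=\{\{i\},N\setminus\{i\}\}$

Call $\{i\}$ block 1 and $N\setminus\{i\}$ block 2. Their weights are $\sigma_1=\alpha=\alpha_i$ and $\sigma_2=\beta=\beta_i$. From now on $u_j$ is the abatement of block $j$, and $j'=3-j$.

The best response to an affine feedback solves a linear-quadratic problem. So in a subgame-perfect affine equilibrium the values $W_j$ of (4) are quadratic, with $\nabla W_j=S_jz+\eta_j$ and $u_j=-\sigma_jB^\top\nabla W_j$ (Başar and Olsder, 1999). The matrices $S_j$ solve

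$$-\dot S_j=A^\top S_j+S_jA+\mathcal Q-\sigma_jS_jGS_j-\sigma_{j'}(S_1GS_2+S_2GS_1),\qquad S_j(H)=0. \tag{5}$$

With the closed-loop matrix $A_c=A-G(\sigma_1S_1+\sigma_2S_2)$, this reads

$$-\dot S_j=A_c^\top S_j+S_jA_c+\mathcal Q+\sigma_jS_jGS_j,\qquad S_j(H)=0. \tag{6}$$

The remaining coefficients of $W_j$ solve linear equations. We first check that the equilibrium is well defined.

**Lemma 1.** *For $\sigma_1,\sigma_2\in[0,1]$, system (5) has a solution on $[0,H]$, bounded in terms of $d$, $H$ and bounds on $A,B,\mathcal Q$. Hence the affine equilibrium exists and is unique.*

*Proof.* Work on the maximal interval of existence, and assume by symmetry that $\sigma_1\le\sigma_2$. Equation (6) gives $S_j\succeq0$. The difference $E=S_2-S_1$ satisfies

$$-\dot E=\tilde A^\top E+E\tilde A+(\sigma_2-\sigma_1)S_2GS_2,\qquad \tilde A=A_c+\tfrac{\sigma_1}2G(S_1+S_2),$$

so $S_1\preceq S_2$. Let $Y=(I+S_2)^{-1}$. Completing a square gives

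$$B^\top S_1(I-Y)B\ge-\tfrac14B^\top YS_1YB\ge-\tfrac1{16}|B|^2 .$$

Multiplying (5) for $j=2$ by $Y$ and taking traces, we get

$$-\tfrac{d}{dt}\log\det(I+S_2)\le2d\|A\|+\operatorname{tr}\mathcal Q+\tfrac18|B|^2 .$$

This bounds both matrices. ∎

We write $W^i$ for the function $W_1$ under $\pi_i$. The cost of the withdrawing player is $s_iW^i$.

### 3.3. Infinite horizon

**Definition 1.** An environment is *regular* if $U(t,z)$ and, for all farsighted $i$, $W^i(t,z)$ converge as $H\to\infty$ for every $(t,z)$. The limits define the infinite-horizon payoffs.

In a regular environment the coefficients of $U$ converge at every date. By continuous dependence on terminal data, they converge locally uniformly in $t$. The limiting feedback generates the *cooperative trajectory* $z^*(t)$ and its abatement $u^*(t)$.

## 4. Dynamics of the state after a withdrawal

Throughout this section the horizon is finite, and norms of functions are $L^2$ norms.

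### 4.1. Few stocks

The next lemma is a time-varying form of the bound of Glover (1984). For $d=1$ it is the weighted Hardy inequality of Muckenhoupt (1972).

**Lemma 2.** *Let $(Pe)(t)=\int_{t_0}^t\mathbf a(t)^\top\mathbf b(t')e(t')dt'$ on $L^2[t_0,H]$, where $\mathbf a,\mathbf b$ are bounded and $\mathbb R^d$-valued. Let $\Gamma_t:L^2[t_0,t]\to L^2[t,H]$ be the block of $P$ from past to future. Then $\|P\|\le2d\sup_t\|\Gamma_t\|$.*

*Proof.* For $\iota>0$ put

$$R=\iota I+\int_{t_0}^t\mathbf b\mathbf b^\top,\qquad O=\iota I+\int_t^H\mathbf a\mathbf a^\top .$$

Let $X\succ0$ solve $XRX=O$. It depends smoothly on $(R,O)$. The matrix $E=RX$ has positive eigenvalues, and $E^2=RO$. At $\iota=0$ we have $\|O^{1/2}R^{1/2}\|=\|\Gamma_t\|$. Hence

$$c:=2\sup_t\operatorname{tr}E\le2d\sup_t\|\Gamma_t\|+o(1)\quad\text{as }\iota\to0 .$$

Differentiating $XRX=O$ shows that $V=-\dot X$ solves the Lyapunov equation

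$$VE+E^\top V=Y,\qquad Y=\mathbf a\mathbf a^\top+X\mathbf b\mathbf b^\top X .$$

For a positive definite right-hand side $Y$, the solution $V$ is positive definite and $\operatorname{tr}(V^{-1}Y)=2\operatorname{tr}E$. Therefore $Y\preceq cV$. By continuity the same inequality holds for $Y\succeq0$.

With $x(t)=\int_{t_0}^t\mathbf be$, it follows that

$$\tfrac d{dt}\,x^\top Xx\le-\tfrac1c\big[(Pe)^2+(\mathbf b^\top Xx)^2\big]+2e\,\mathbf b^\top Xx\le-\tfrac1c(Pe)^2+ce^2 .$$

Integration gives $\|P\|\le c$. Now let $\iota\to0$. ∎

**Proposition 1.** *Let $0<\alpha<\beta$, and put $\varepsilon=\alpha/\beta$, $\gamma=\beta-\alpha$, $\vartheta=d\varepsilon/\sqrt{1-\varepsilon}$. Suppose that*

$$\gamma^2\ge\alpha,\qquad(1-\vartheta)\big(\gamma+\sqrt{\gamma^2-\alpha}\big)>1. \tag{7}$$

*Then $U-W_1\ge c\|u^*\|^2$ for every environment with $d$ stocks, every horizon and every initial position. The constant $c>0$ depends only on $\alpha,\beta,d$.*

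*Proof.* Let $\hat z$, $\hat u_1$, $\hat u_2$ be the equilibrium path and controls from the initial position, and let $\hat u=\hat u_1+\hat u_2$. For $e\in L^2[t_0,H]$ define

$$\dot y=A_cy+Be,\quad y(t_0)=0,\qquad P_je=-\sigma_jB^\top S_jy,\qquad F_j=I+P_j .$$

The $P_j$ are Volterra operators, so $F_1$, $F_2$ and $I+P_1+P_2$ are invertible. The path $\hat z+y$ is generated by the total abatement $\hat u+e+P_1e+P_2e$. Expand

$$\int\mathcal D(t,\hat z+y)=\int\mathcal D(t,\hat z)-\langle f,e\rangle+\tfrac12\langle Me,e\rangle,\qquad M\succeq0 .$$

**Equilibrium identities.** If block $j$ alone adds $e$ to its feedback, its control becomes $\hat u_j+F_je$. By its Bellman equation, its cost rises by exactly $\|e\|^2/(2\sigma_j)$. Comparing linear and quadratic terms in $e$ gives

$$F_j^*\hat u_j=\sigma_jf,\qquad F_j^*F_j=I-\sigma_jM. \tag{8}$$

Thus $0\preceq M\preceq I/\beta$, $F_1^*F_1\succeq(1-\varepsilon)I$ and $\|F_2F_1^{-1}\|\le1$. With $\chi=\hat u_2/\beta$ we obtain

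$$f=F_2^*\chi,\qquad\|\hat u_1\|\le\alpha\|\chi\|,\qquad\|\chi-\hat u\|\le(1-\gamma)\|\chi\|. \tag{9}$$

**Reaction of the free rider.** Split $L^2$ into past and future at a date $t$. Let $F_+$ be the restriction of $F_1$ to the future. It is invertible, with $\|F_+^{-1}\|\le(1-\varepsilon)^{-1/2}$.

Let $\Gamma_t$ and $M_t$ be the blocks of $P_1$ and $M$ from past to future. By (8), $F_+^*\Gamma_t=-\alpha M_t$. Moreover $\|M_t\|\le\|M-I/(2\beta)\|\le1/(2\beta)$. Hence $\|\Gamma_t\|\le\varepsilon/(2\sqrt{1-\varepsilon})$, and Lemma 2 gives $\|P_1\|\le\vartheta$.

**Comparison with cooperation.** Choose $e$ with $u^*=\hat u+F_2e+P_1e$, and put

$$r^2=\|u^*-\chi\|^2+\langle Me,e\rangle .$$

Since $\langle f,e\rangle=\langle\chi,u^*-\hat u-P_1e\rangle$, we have

$$2(U-W_1)=r^2+(2\beta-1)\|\chi\|^2+2\langle\chi,\hat u_1\rangle-\|\hat u_1\|^2/\alpha+2\langle\chi,P_1e\rangle .$$

Also $\|e\|^2=\|F_2e\|^2+\beta\langle Me,e\rangle$ and $F_2e=(u^*-\chi)+(\chi-\hat u)-P_1e$. The triangle inequality and (9) give

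$$(1-\vartheta)\|e\|\le r+(1-\gamma)\|\chi\| .$$

Set $\vartheta'=\vartheta/(1-\vartheta)$. Using (9) again,

$$\begin{aligned}2(U-W_1)&\ge r^2-2\vartheta'r\|\chi\|+\big[2\gamma-1-\alpha-2\vartheta'(1-\gamma)\big]\|\chi\|^2\\&=(r-\vartheta'\|\chi\|)^2+\Big[\gamma^2-\alpha-\Big(\frac1{1-\vartheta}-\gamma\Big)^2\Big]\|\chi\|^2 .\end{aligned}$$

By (7) this form in $(r,\|\chi\|)$ is positive definite. The claim follows from $\|u^*\|\le r+\|\chi\|$. ∎

### 4.2. Many stocks

With enough stocks, the reactions of the two blocks can reinforce each other. We prescribe the closed-loop matrix first, which decouples (6), and recover $A$ afterwards. The use of widely spaced poles is in the spirit of Newman (1964).

**Lemma 3.** *Let $0<\varepsilon=\alpha/\beta\le1/3$, $\alpha+\beta\le1$ and $m=4\lceil24.5/\varepsilon\rceil+2$. There are a Hurwitz matrix $A_c\in\mathbb R^{m\times m}$, a real vector $B\ne0$, a real matrix $\mathcal Q\succ0$ and a point $p_0$ with $\operatorname{Re}p_0>0$ such that:*

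*(i) with these constant data, the solutions $S_j$ of (6) exist for all $t\le H$ and increase to limits $S_j^\infty$ as $H-t\to\infty$;*

*(ii) at $p=p_0$, the functions $P_j(p)=-\sigma_jB^\top S_j^\infty(p-A_c)^{-1}B$ satisfy*

$$P_1P_2=1,\qquad c_0:=(1-\alpha-\beta)(1+P_1)-\alpha P_2-\beta P_1^2\ne0 .$$

*Proof.* Put $\varepsilon_1=\varepsilon$ and $\varepsilon_2=1$. Let $\mathcal M$ be the class of rational functions $\psi\ge0$ on $\mathbb R$ with $\sup\psi<1$ and $\psi(\infty)=0$. For $\operatorname{Re}p>0$ define

$$\Lambda[\psi](p)=-\frac1{2\pi}\int_{\mathbb R}\frac{\log(1-\psi(\nu))}{p-\mathrm i\nu}\,d\nu .$$

**Frequency description.** Suppose that $A_c$ is Hurwitz and that

$$\psi(\nu)=\beta\,|\mathcal Q^{1/2}(\mathrm i\nu-A_c)^{-1}B|^2 \tag{10}$$

belongs to $\mathcal M$. The strict bounded real lemma (Green and Limebeer, 1995, Section 3.7) then gives (i). It also states that $S_j^\infty$ is the stationary solution of (6) for which $A_c+\sigma_jGS_j^\infty$ is Hurwitz. Thus

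$$1+P_j(p)=\frac{\det(p-A_c-\sigma_jGS_j^\infty)}{\det(p-A_c)}$$

has no zeros or poles in $\operatorname{Re}p\ge0$ and equals 1 at infinity. The stationary equation gives $|1+P_j(\mathrm i\nu)|^2=1-\varepsilon_j\psi(\nu)$. By the Schwarz integral formula,

$$1/(1+P_j)=\exp\Lambda[\varepsilon_j\psi]. \tag{11}$$

**Accumulating phase.** Let $\psi_*(\nu)=\nu^2/(\nu^2-\nu+1)^2\le1$. For $0\le x<1$ put

$$\theta(x)=-\frac1{2\pi}\int_{\mathbb R}\log(1-x\psi_*(\nu))\frac{d\nu}\nu .$$

Since $\psi_*(\nu)\ge\psi_*(-\nu)$ for $\nu>0$, the power series of $\theta$ has nonnegative coefficients. Its linear coefficient is

$$\frac1{2\pi}\int_{\mathbb R}\frac{\nu\,d\nu}{(\nu^2-\nu+1)^{2}}=\frac1{3\sqrt3}.$$

Fix $\psi\in\mathcal M$ and $\mu\in(0,1)$. For large $L$, both

$$\psi'(\nu)=\psi(\nu)+\mu\psi_*(\nu/L)\quad\text{and}\quad\psi''(\nu)=\psi(\nu-L)+\psi(-\nu-L)$$

belong to $\mathcal M$. As $L\to\infty$, locally uniformly in $p$,

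$$\begin{aligned}\Lambda[\varepsilon_j\psi'](p)&\to\Lambda[\varepsilon_j\psi](p)+\mathrm i\theta(\varepsilon_j\mu),\\ \Lambda[\varepsilon_j\psi''](p+\mathrm iL)&\to\Lambda[\varepsilon_j\psi](p).\end{aligned} \tag{12}$$

To see this, note that in each case the product of the two summands tends to zero uniformly and in $L^1$. Their sum therefore stays away from 1. For nonnegative $x,x'$ with such a sum,

$$|\log(1-x-x')-\log(1-x)-\log(1-x')|\le Cxx',$$

so the summands can be treated separately. The first limit follows from $\Lambda[x\psi_*(\cdot/L)](p)=\Lambda[x\psi_*](p/L)\to\mathrm i\theta(x)$. This is dominated convergence, because $|p/L-\mathrm i\nu|\ge c|\nu|$ for $p$ in a compact subset of the half-plane. In the second limit, the contribution of the distant summand vanishes by dominated convergence.

Start from $\psi_0=\frac{8/9}{1+\nu^2}$. Apply the first operation $l=\lceil24.5/\varepsilon\rceil$ times and the second once. The result is even and nonnegative, with denominator of degree at most $2m$. By spectral factorization it has the form (10) with real data of dimension $m$, a Hurwitz $A_c$, and $\mathcal Q\succeq0$. Adding a small multiple of $I$ to $\mathcal Q$ makes it positive definite and changes (10) arbitrarily little in $L^1\cap L^\infty$.

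Let $L$ be the shift in the last operation. By (11) and (12), the functions $1/(1+P_j(p+\mathrm iL))$ can be made arbitrarily close, on any compact subset of the half-plane, to

$$E_j(p)=r_j(p)e^{\mathrm i\phi_j},\qquad r_j(p)=\frac{p+1}{p+\sqrt{1-8\varepsilon_j/9}},\qquad\phi_j=l\,\theta(\varepsilon_j\mu).$$

**Choice of $\mu$.** Since $l\varepsilon/(3\sqrt3)>3\pi/2$, there are $0<\mu_-<\mu_+<1$ at which $\phi_1$ equals $\pi/2$ and $3\pi/2$. Convexity of $\theta$ gives $d\phi_2/d\mu\ge\varepsilon^{-1}d\phi_1/d\mu$, so $\phi_2(\mu_+)-\phi_2(\mu_-)\ge3\pi$. Choose an integer $l'$ with

$$\phi_2(\mu_-)+\pi/2\le2\pi l'\le\phi_2(\mu_+)-\pi/2 .$$

On the rectangle $(p,\mu)\in[0,2]\times[\mu_-,\mu_+]$ we have $1\le r_1<2$ and $\operatorname{Re}E_1\le0$. Hence $\sqrt2\le|1-E_1|<3$ and $|\arg(1-E_1)|<\pi/2$. Consider the functions

$$r_2-|1-E_1|\qquad\text{and}\qquad\phi_2-\arg(1-E_1)-2\pi l' .$$

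The first is positive at $p=0$, where $r_2=3$, and negative at $p=2$, where $r_2=9/7$. The second is negative at $\mu_-$ and positive at $\mu_+$. By the Poincaré–Miranda theorem they have a common zero $(p_*,\mu)$ with $p_*>0$. There $E_1+E_2=1$.

The function $E_1+E_2-1$ is not identically zero. By Hurwitz's theorem, a close enough approximation has a point $p_0$ near $p_*+\mathrm iL$ with

$$\frac1{1+P_1}+\frac1{1+P_2}=1,\quad\text{that is,}\quad P_1P_2=1 .$$

At this point

$$c_0/P_1=(1-\alpha-\beta)(1+1/P_1)-\alpha/P_1^2-\beta P_1 .$$

The right-hand side has real part at least $\beta-\alpha>0$ whenever $\operatorname{Re}P_1\le-1$. The limiting value $1/E_1(p_*)-1$ of $P_1(p_0)$ satisfies this inequality. So $c_0\neq0$ for a close enough approximation. ∎

A *reduced game* on $[t_0,H]$ measures the state relative to a reference abatement $h(t)$. Its dynamics and costs are

$$\dot x=Ax+B(u-h),\qquad\int_t^H\Big[\tfrac12x^\top\mathcal Qx-h(u-h)+\frac{u_j^2}{2\sigma_j}\Big]dt'. \tag{13}$$

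In its affine equilibrium $u_j=\sigma_j(h-B^\top(S_jx+\eta_j))$. The $S_j$ solve (5), and the terms linear in $x$ in the Bellman equations give

$$-\dot\eta_j=A_c^\top\eta_j-\sigma_{j'}S_jG\eta_{j'}+\big[\sigma_{j'}S_{j'}-(1-\alpha-\beta)S_j\big]Bh,\qquad\eta_j(H)=0. \tag{14}$$

Let $\tilde W^i$ be the value of block 1 under $\pi_i$.

**Proposition 2.** *Suppose that player $i_0$ has $0<\alpha\le\beta/3$, and let $m$ be as in Lemma 3. There is a constant $C_0>0$ with the following property. For every $C_1$ there is a reduced game of dimension $m$, with continuous coefficients, $h>0$ and $\|h\|=1$, such that*

$$\tilde W^{i_0}(t_0,0)\ge C_1,\qquad\tilde W^i(t,0)\ge-C_0\quad\text{for all $t$ and all farsighted $i$.}$$

*Proof.* Take the data of Lemma 3. For $H>1$ let $S_j$ solve (6), and define

$$A(t)=A_c+G(\alpha S_1(t)+\beta S_2(t)).$$

This matrix is bounded uniformly in $t$ and $H$. By construction, the $S_j$ solve (5) under $\pi_{i_0}$. Fix a smooth $h\ge0$ supported in $(0,1)$ with $\|h\|=1$ and $\int e^{p_0t}h\,dt\ne0$. A narrow bump suffices. Let $t_0<0$.

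**Lower bound.** Put $\mathbf h=hB/|B|^2$. Start from any $(t,x)$ with $x=0$ or $h(t)=0$. For any control, integration by parts gives

$$-\int h(u-h)=-\int\mathbf h^\top(\dot x-Ax)=\int(\dot{\mathbf h}+A^\top\mathbf h)^\top x .$$

Every cost in (13) is therefore at least

$$-\tfrac12\|\mathcal Q^{-1/2}(\dot{\mathbf h}+A^\top\mathbf h)\|^2\ge-C,$$

where $C$ does not depend on $t_0$, $H$ or the coalition structure. Applying this under $\pi_{i_0}$ at $(t_0,x)$ with $x=-\eta_1(t_0)/\|S_1^\infty\|$, we get

$$\tilde W^{i_0}(t_0,0)\ge\frac{|\eta_1(t_0)|^2}{2\|S_1^\infty\|}-C. \tag{15}$$

**Growth.** The solution of (14) vanishes for $t\ge1$. As $H\to\infty$, it converges on $[t_0,1]$ to the solution $\eta^\infty$ of the same system with $S_j^\infty$ in place of $S_j$. Put

$$\mathbf r=(p_0-A_c)^{-1}B,\qquad\Xi=\mathbf r^\top\big(\alpha\eta_1^\infty+\beta P_1(p_0)\eta_2^\infty\big).$$

We have $A_c\mathbf r=p_0\mathbf r-B$ and $\sigma_j\mathbf r^\top S_j^\infty B=-P_j(p_0)$. When we differentiate $\Xi$ using (14), the terms $B^\top\eta_j^\infty$ cancel because $P_1P_2=1$. What remains is

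$$-\dot\Xi=p_0\Xi+c_0h .$$

So $\Xi(t)=c_0e^{-p_0t}\int e^{p_0t'}h\,dt'$ for $t<0$, which is unbounded as $t\to-\infty$. If $\eta_1^\infty$ were bounded, then $\eta_2^\infty$ would be bounded by (14), since $A_c$ is Hurwitz. Hence $\eta_1^\infty$ is unbounded.

Choose first $t_0$ and then $H$ so that the right-hand side of (15) exceeds $C_1+1$. Finally replace $h$ by $(h+\iota)/\|h+\iota\|$ with small $\iota>0$. The values $\tilde W^i(t,0)$ depend continuously on $\iota$, uniformly in $t$. The claim follows with $C_0=C+1$. ∎

## 5. Stability of cooperation

### 5.1. Sustainably-cooperative optimality principle

Consider a regular environment and the subgame starting at $(t,z^*(t))$. Let $K^N(t)$ be the current-value payoff of the grand coalition. Let $K_i^{\rm out}(t)$ be that of player $i$ under $\pi_i$. The following set is the $n$-player form of the principle of Wu et al. (2025).

**Definition 2.** The *sustainably-cooperative optimality principle* is

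$$Z(t)=\Big\{\zeta\in\mathbb R^n:\ \sum_i\zeta_i=K^N(t),\ \ \zeta_i\ge K_i^{\rm out}(t)\text{ for all }i\Big\}.$$

An environment *sustains cooperation* if it is regular, $\|u^*\|>0$, and $Z(t)\ne\emptyset$ for all $t\ge0$.

The condition $\|u^*\|>0$ excludes agreements that abate nothing. The set $Z(t)$ is non-empty exactly when the surplus

$$SC(t)=K^N(t)-\sum_iK_i^{\rm out}(t)=e^{\rho t}\sum_{i:\,s_i>0}s_i\big[W^i-U\big](t,z^*(t)) \tag{16}$$

is nonnegative.

**Theorem 1.** *Suppose that every farsighted player satisfies $\alpha_i<\beta_i$ and (7). Then no environment with $d$ stocks sustains cooperation.*

*Proof.* Apply Proposition 1 at $(t,z^*(t))$ and let $H\to\infty$. The cooperative controls converge locally uniformly. Fatou's lemma gives

$$e^{-\rho t}SC(t)\le-c\int_t^\infty(u^*)^2,\qquad c>0 .$$

If $\|u^*\|>0$, then $SC(0)<0$. ∎

For the converse, recall the cooperative emissions of the linear model:

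$$v_i^*=b_i-\frac{q\xi_i}{a_i}\lambda(t),\qquad\lambda(t)=\int_t^\infty\exp\Big(-\int_t^{t'}(\rho+\delta)\Big)dt'. \tag{17}$$

Let $\mathbf 1$ denote the vector of ones.

**Theorem 2.** *Suppose that some player $i_0$ has $0<\varepsilon=\alpha_{i_0}/\beta_{i_0}\le1/3$. This holds whenever at least three players are farsighted. Let $d\ge4\lceil24.5/\varepsilon\rceil+3$, and fix $\rho,T,\tau,\delta_1$.*

*Then there are a periodic $g$ with positive entries and $\mathbf 1^\top g=1$, and a periodic $Q\succeq0$ with $Q\mathbf 1=0$, such that for all large $\delta_2$ the environment*

$$\Delta=\delta(t)I,\qquad D=\mathbf 1^\top z+\tfrac12(z-\bar z(t))^\top Q(t)(z-\bar z(t)),\qquad z_0=\bar z(0)$$

*sustains cooperation. Here $\bar z$ is the periodic solution of (1) under (17). The cooperative emissions are (17), $z^*=\bar z$, and $SC$ is continuous, $T$-periodic and positive.*

*Proof.* Among three farsighted players, one has $s_i+\kappa_i\le2/3$. Then $\alpha_i\le1/9$ and $\beta_i-\alpha_i\ge1/3$, so $\alpha_i/\beta_i\le1/4$. This proves the second sentence.

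Let $h=q\sqrt k\,e^{-\rho t/2}\lambda$ be the abatement under (17), and put $y=\bar z-z$. Then

$$\dot y=-\delta y+\sqrt k\,e^{\rho t/2}g\,(u-h). \tag{18}$$

We write all values as functions of $y$. We drop the term $\mathbf 1^\top\bar z$ from $D$, since it cancels in (16). Define $h_H$ like $h$, with the outer integral in (17) cut at $H$. If $y(t)=0$, Fubini's theorem gives

$$\int_t^Hqe^{-\rho t'}\mathbf 1^\top y\,dt'=\int_t^Hh_H(u-h)\,dt'. \tag{19}$$

Other initial states add a term that does not depend on the controls.

**Step 1: one season.** Put $h^0=h_{\tau T}$. This function does not depend on $\delta_2$, and $h\to h^0$ uniformly on $[0,\tau T]$ as $\delta_2\to\infty$. The *one-season game* is the game with horizon $\tau T$ and with $h^0$ in place of $h$ in (18).

Let $t_1=\tau T/2$ and $c=\int_0^{t_1}(h^0)^2$. With $C_0$ from Proposition 2, choose $C_1$ so that

$$c\Big[\frac{s_{i_0}C_1-C_0}{e^{\rho T}-1}-C_0\Big]>\frac{kq^2}{2\rho^3}. \tag{20}$$

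Take the corresponding reduced game and multiply its reference abatement by $\sqrt c$. Call the result $\tilde h$. The values at $x=0$ are multiplied by $c$.

Define a time change $\varphi$ on $[0,t_1]$ by $\int_{t_0}^{\varphi(t)}\tilde h^2=\int_0^t(h^0)^2$. It is $C^1$, with $\dot\varphi>0$. Replace each control $u$ by $\sqrt{\dot\varphi}\,u\circ\varphi$. This turns the reduced game into one on $[0,t_1]$ with reference $h^0$ and the same values. Next remove $A$ by changing coordinates with its fundamental matrix. The resulting game has dynamics $\dot x=\tilde B(t)(u-h^0)$ and a weight $\tilde{\mathcal Q}(t)$.

Since $d\ge m+1$, there is a linear isometry $J$ from $\mathbb R^m$ into $\mathbf 1^\perp$. On $[0,t_1)$ set

$$g=\frac{\mathbf 1}d+\iota e^{-(\delta_1+\rho/2)t}J\tilde B,\qquad Q=\frac{e^{(\rho+2\delta_1)t}}{\iota^2kq}J\tilde{\mathcal Q}J^\top,$$

with $\iota>0$ so small that $g$ is positive. On $[t_1,T)$ set $g=\mathbf 1/d$ and $Q=0$. Extend both periodically.

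By (18) and (19), the substitution $x=e^{\delta_1t}J^\top y/(\iota\sqrt k)$ identifies the one-season game on $[0,t_1]$ with this reduced game. On $[t_1,\tau T]$ the blocks play $\sigma_jh^0$, and block 1 has running cost $(1-\alpha_i/2-\beta_i)(h^0)^2\ge0$. Hence the one-season values $W_0^i(t)$ at $y=0$, extended by zero for $t>\tau T$, satisfy

$$W_0^i(t)\ge-cC_0,\qquad W_0^{i_0}(0)\ge cC_1. \tag{21}$$

**Step 2: regularity.** In the full game, $V_j=e^{\rho t}W_j$ solves

$$\begin{aligned}\rho V_j-\partial_tV_j={}&q\big(\tfrac12y^\top Qy-\mathbf 1^\top y\big)-\delta y^\top\nabla V_j\\&-k\,g^\top\nabla V_j\Big(q\lambda+\frac{\sigma_j}2g^\top\nabla V_j+\sigma_{j'}g^\top\nabla V_{j'}\Big).\end{aligned}$$

The case $(\sigma_1,\sigma_2)=(0,1)$ gives $W_2=U$, so cooperation is covered too. Let $\Theta$ collect the quadratic and linear coefficients of $V_1$ and $V_2$. Then

$$-\dot\Theta=-\delta(t)\mathcal E\Theta+\Psi(t,\Theta),\qquad W_j(t,0)=\int_t^He^{-\rho t'}\Psi_j(t',\Theta)\,dt'. \tag{22}$$

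Here $\mathcal E$ is diagonal with entries 1 and 2. The maps $\Psi,\Psi_j$ are $T$-periodic in $t$ and polynomial in $\Theta$, and $\Psi_j(t,0)=0$. Their coefficients are bounded uniformly in $\delta_2$, because $0<\lambda\le1/\rho$. We follow (22) backward in time.

In the first season, Lemma 1 and continuous dependence give constants $0<r_0\le R_0$, valid for all large $\delta_2$, with the following property. A solution that starts from $0$ at any date in $[0,\tau T]$, or from $|\Theta|\le r_0$ at $\tau T$, satisfies $|\Theta|\le R_0$ back to time 0.

In the second season, suppose that $|\Theta(t')|\le R_0$. For large $\delta_2$, variation of constants gives

$$|\Theta(t)|\le e^{-\delta_2(t'-t)}|\Theta(t')|+C/\delta_2,\qquad\tau T\le t\le t'\le T. \tag{23}$$

Here $C$ bounds $\Psi$ and its Lipschitz constant on the ball $|\Theta|\le R_0+1$.

Alternating these two estimates shows that, for large $\delta_2$, every finite-horizon solution stays in this ball. Over each full period, the distance between two such solutions is multiplied by at most $e^{CT-\delta_2(1-\tau)T}<1$. So $\Theta$ converges locally uniformly as $H\to\infty$. The limit is $T$-periodic, because (22) is invariant under a shift by $T$. The integrals in (22) converge by dominated convergence. The environment is therefore regular.

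**Step 3: the cooperative solution.** By (19), the cooperative cost from $y(t)=0$ is

$$\int_t^H\Big[\tfrac12y^\top\mathcal Qy+\tfrac12(u-h)^2+(h-h_H)(u-h)+\tfrac12h^2\Big]dt' .$$

Comparison with $u=h$ shows that the minimizer satisfies $\|u-h\|\le2\|h-h_H\|$ on $[t,H]$. The right-hand side tends to zero. Hence in the limit $u^*=h$, $z^*=\bar z$ and

$$U(t,0)=\tfrac12\int_t^\infty h^2\le\frac{kq^2}{2\rho^3}. \tag{24}$$

By (22), the surplus is continuous and $T$-periodic.

**Step 4: the surplus.** Let $\delta_2\to\infty$. By (23), the periodic solution satisfies $\Theta(\tau T)\to0$ and $\int_{\tau T}^T|\Theta|\to0$. On $[0,\tau T]$ it therefore converges uniformly to the one-season solution. Summing (22) over the periods gives, uniformly on $[0,T]$,

$$W^i(t,0)\to W_0^i(t)+\frac{W_0^i(0)}{e^{\rho T}-1}.$$

By (16), (20), (21) and (24), $SC>0$ on $[0,T]$ for all large $\delta_2$. Periodicity extends this to all $t$. ∎

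**Remark 1.** In Theorem 2 the total stock $\mathbf 1^\top z$ obeys the equation of the linear model. On the cooperative trajectory every stock has marginal damage 1. If $b_i>q\xi_i/(a_i\rho)$, then $0<v_i^*<b_i$, so the cooperative emissions are environmentally sustainable in the sense of Wu et al.

The quadratic term penalizes changes in how pollution is distributed among the stocks. It is not monotone in each stock, and after a withdrawal emissions may exceed $b_i$. We make no claim for the game with the constraint $v_i\in[0,b_i]$.

The open-loop benchmark follows from convexity alone. For linear damage and identical players it reduces to the classical three-country bound (Barrett, 1994).

**Proposition 3.** *(a) If $\alpha_i+2\beta_i>1$ for all farsighted $i$ and the withdrawal games are played in open loop, no environment sustains cooperation. For identical players the condition is $n\ge4$.*

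*(b) In the linear model, under either information structure,*

$$SC(t)=\tfrac12c_N\,e^{\rho t}\int_t^\infty(u^*)^2,\qquad c_N=\sum_is_i(1-\alpha_i-2\beta_i). \tag{25}$$

*Thus the linear model sustains cooperation exactly when $c_N\ge0$, whatever the seasons.*

*Proof.* On a finite horizon, let $-\chi$ be the gradient of $\int\mathcal D$ with respect to $u$ at the open-loop equilibrium. Then $u_j=\sigma_j\chi$, and convexity gives

$$U-W^i\ge\tfrac12\|u^*-\chi\|^2+\tfrac12(\alpha_i+2\beta_i-1)\|\chi\|^2 .$$

Part (a) follows as in Theorem 1. For identical players, $\alpha_i+2\beta_i-1=(n-1)(n-3)/n^2$.

In the linear model $S_j=0$, so the two equilibria coincide. The inequality becomes an equality with $u^*=\chi=h_H$. Letting $H\to\infty$ proves (b). ∎

**Theorem 3.** *(a) Suppose that $s_i+\kappa_i\le2/5$ for every farsighted player. Let $d^*$ be the least number of stocks of an environment that sustains cooperation. Then*

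$$\frac1{13\max_is_i\kappa_i}<d^*\le\frac{98}{\max_is_i\kappa_i}.$$

*(b) Let $n^*(d)$ be the largest number of identical players for which some environment with $d$ stocks sustains cooperation. Then*

$$\frac{\sqrt d}{10}\le n^*(d)<3+\sqrt{2d+4}.$$

*Proof.* (a) Each farsighted player has $\beta\ge\gamma\ge3/5$, $\alpha\le1/25$ and $\varepsilon\le1/16$. If $d\alpha\le1/13$, then

$$\vartheta\le\frac1{13}\cdot\frac53\cdot\frac4{\sqrt{15}}<0.133,\qquad\gamma+\sqrt{\gamma^2-\alpha}>1.165 .$$

So (7) holds, and Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 to a player with the largest $\alpha$, and use

$$4\lceil24.5/\varepsilon\rceil+3<98/\varepsilon+7\le98/\alpha .$$

(b) Here $\alpha=1/n^2$, $\varepsilon=1/(n-1)^2$ and $\gamma=1-2/n$. If $n\ge3+\sqrt{2d+4}$, then $n\ge6$ and $2d\le(n-1)(n-5)$. Hence

$$\vartheta=\frac d{(n-1)\sqrt{n(n-2)}}\le\frac{n-5}{2(n-2)},\qquad\gamma+\sqrt{\gamma^2-\alpha}\ge\frac{2n-5}n .$$

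The product in (7) is at least $\frac{(n+1)(2n-5)}{n(2n-4)}>1$, and Theorem 1 applies.

For the lower bound, let $n=\lceil\sqrt d/10\rceil$. If $n\ge4$, then $d>100(n-1)^2\ge98/\varepsilon+7$, and Theorem 2 applies. Otherwise use three players in the linear model, with $d-1$ idle stocks added. They sustain cooperation because $c_N=0$. ∎

**Remark 2.** Suppose that $\Delta=\delta(t)I$. The span of the vectors $g(t)$ is then invariant under $A_c(t)$, so the variation $y$ in Proposition 1 stays in it. Theorem 1 therefore holds with $d$ replaced by the dimension of this span.

In particular, $r$ deposition regimes sustain fewer than $3+\sqrt{2r+4}$ identical players, however many stocks there are. If $g$ is constant, at most four identical players cooperate, by the computation in Theorem 3(a). Seasonal variation of $g$ is thus indispensable in Theorem 2.

### 5.2. Time-consistency of the sustainably-cooperative optimality principle

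**Definition 3** (Petrosyan, 1993). The principle $Z$ is *strongly time-consistent* if $Z(t)\neq\emptyset$ for all $t$, and every $\zeta\in Z(0)$ has an imputation distribution procedure $w$ such that

$$\zeta=\int_0^\infty e^{-\rho t}w\,dt,\qquad\int_0^te^{-\rho t'}w\,dt'+e^{-\rho t}Z(t)\subset Z(0)\quad\text{for all }t\ge0 .$$

**Proposition 4.** *The principle $Z$ is strongly time-consistent in the linear model whenever $c_N\ge0$. It is also strongly time-consistent in the environment of Theorem 2, if the game starts on $\bar z$ at a date where $SC$ is maximal.*

*Proof.* Take the starting date as time 0. In both cases $0\le e^{-\rho t}SC(t)\le SC(0)$, by (25) or by the choice of date.

The elements of $Z(t)$ are the vectors $\zeta(t)=K^{\rm out}(t)+SC(t)\omega$, with $\omega$ in the unit simplex. For fixed $\omega$ this function is bounded and locally absolutely continuous. Following Petrosjan and Zaccour (2003), put $w=\rho\zeta-\dot\zeta$. Its discounted integral is $\zeta(0)$.

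If the players switch to weights $\omega'$ at time $t$, their total payoff is

$$K^{\rm out}(0)+\big(SC(0)-e^{-\rho t}SC(t)\big)\omega+e^{-\rho t}SC(t)\,\omega' .$$

This vector belongs to $Z(0)$. ∎

**Remark 3.** For the linear model, these conclusions differ from those of Wu et al. (2025) in two respects.

First, their non-emptiness criterion involves the seasonal parameters. Its derivation uses $\int_t^\infty e^{-\rho t'}f\,dt'=e^{-\rho t}\int_0^\infty e^{-\rho t'}f\,dt'$ for periodic $f$, which in general requires $t$ to be a multiple of $T$.

Second, their argument against strong time-consistency rests on $SC(0)<e^{-\rho t}SC(t)$ for small $t>0$. Once the withdrawal trajectories are restarted at $z^*(t)$, formula (25) excludes this inequality when $c_N\ge0$.

## 6. Numerical illustration

The table evaluates condition (7) and the bound of Theorem 2 for identical players.

| Players $n$ | No environment sustains cooperation | Some environment does |
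|---|---|---|
| 5 | $d\le2$ | $d\ge1571$ |
| 10 | $d\le29$ | $d\ge7943$ |
| 20 | $d\le160$ | $d\ge35383$ |

The middle column covers every seasonal pattern, transport matrix, discount rate and convex quadratic damage.

In the example of Wu et al., $s=(4/9,5/9,0)$ and $\kappa=(9,20,60)/89$. This gives $c_N\approx0.084>0$. Their principle is therefore non-empty at all dates and strongly time-consistent.

## 7. Conclusion

We studied seasonal linear-quadratic pollution games with proportional damages, unconstrained emissions and affine feedback strategies. In this class, the largest sustainable grand coalition of identical players has size of order $\sqrt d$. For heterogeneous players without a dominant member, the number of stocks required is of order $1/\max_is_i\kappa_i$.

With few stocks, a small free rider has little influence on the remaining coalition, and leaving pays. With enough stocks and suitable seasons, the reactions of the two sides can amplify each other until leaving is costly.

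Three questions remain open: the sharp constant in the square-root law, the effect of bounds on emissions, and the case of damages that increase in every stock.
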